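# Frequency Locking and Short Cyclic Schedules in Uncapacitated Joint Replenishment

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study exactly optimal policies for deterministic joint replenishment with positive holding costs and no vehicle or storage limits. In the classical problem, with any number of items, we show that for almost every choice of the major and minor ordering costs, all optimal policies order the items at frequencies in rational ratios. These ratios are constant on open convex cones of costs, and inside a cone the optimal solutions change only in their time scale. For every choice of positive major and minor costs, cyclic schedules with $N$ replenishments approach the optimal cost faster than any power of $1/N$. For general ordering costs, the rationality and convergence results hold within the blocks of a partition of the items. Examples show that the partition is needed and that rationality can fail under capacity limits.

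*MSC subject classification.* Primary: 90B05. Secondary: 37B10, 90C31.

*Keywords.* Deterministic inventory theory, joint replenishment, cyclic schedule, frequency locking, ergodic optimization.

## 1 Introduction

> *The structure of optimal replenishment policies is not known, thus research has focused on optimal power-of-two (POT) policies.* –Anily and Haviv (2007)

Most methods for joint replenishment begin by requiring the order frequencies of the items to be in rational ratios. The power-of-two policies of Roundy (1985) and Federgruen and Zheng (1992) are the best known examples. The requirement is justified by a performance guarantee. We ask whether an exactly optimal policy, which is under no such requirement, chooses rational ratios of its own accord.

The work of Adelman and Klabjan (2005) makes this a meaningful question. They prove that optimal policies exist and represent them by measures that solve an infinite linear program. They also exhibit two items whose optimal frequencies have ratio $\sqrt2$, and they ask whether an optimal policy can always be assembled from independent cyclic schedules on a partition of the items. In their example nothing is saved by ordering jointly, so it does not reveal what happens when the items have a reason to coordinate.

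Later research has been mainly algorithmic. Adelman and Klabjan (2012) compute near-optimal policies, and Segev (2025) gives an efficient approximation scheme against the best dynamic policy for the classical problem. Cohen-Hillel and Yedidsion (2018) and Tuisov and Yedidsion (2020) prove hardness results. Approximation guarantees cannot settle our question, because an arbitrarily small loss suffices to make all ratios rational.

We assume positive holding costs and no capacity limits. The main results are as follows.

- In the classical problem, optimal order frequencies are in rational ratios for all ordering costs outside a closed set of measure zero. The remaining costs form countably many open convex cones. On each cone the optimal cost is given by a single economic order quantity (EOQ) formula.
- Every instance has a partition of its items such that the blocks can be managed independently without loss. On each block, cyclic schedules with $N$ replenishments come within $O(N^{-\gamma})$ of optimality for every $\gamma$. In the classical problem there is one block. By comparison, the closing argument in Theorem 4 of Adelman and Klabjan (2005) gives an error of order $1/N$.
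- For almost every general ordering cost function, optimal frequencies are in rational ratios within each block, and orders that mix blocks have frequency zero.

The last two results give a partial answer to the decomposition question. They do not show that a block has an exactly optimal cyclic schedule, since a schedule can have rational frequencies without repeating. The constants in our estimates depend on the instance and are not explicit.

The proofs draw on ergodic optimization, surveyed by Bochi (2018). Bressaud and Quas (2007) proved that periodic orbits approximate minimizing measures of Lipschitz functions on shift spaces faster than any power of the period. We use their combinatorial lemma. To apply it, we show that the cost of a sequence of replenishments has exponentially fading memory once the order times are optimized.

Several theorems in that field state that typical objectives have periodic optimizers (Contreras, 2016; Ding, Li and Zhang, 2023; Gao, Shen and Zhang, 2025; Hao, Koval and Li, 2026). They allow perturbations in an infinite-dimensional space, and so do not apply to a prescribed family with finitely many parameters. Almost-everywhere rationality is known for some prescribed families (Bak and Bruinsma, 1982; Aubry, 1983; Bousch, 2000), in which the optimizers are Sturmian sequences. We have no such description of optimal schedules. Our argument uses only fast approximation by cycles and the fact that order counts are integers.

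### 1.1 Locking with Two Items

Suppose every order costs $K_0$, plus $K_i$ for each item $i$ it contains. Suppose also that covering the demand for item $i$ over an interval of length $g$ incurs holding cost $H_ig^2$. Fix coprime integers $m_1,m_2$, and consider a cycle of duration $T$ that starts with a joint order and has $m_i$ equally spaced orders of item $i$. It has $m_0=m_1+m_2-1$ orders in all. At the best $T$, its average cost is

$$2\sqrt{(K_0m_0+K_1m_1+K_2m_2)(H_1/m_1+H_2/m_2)}.$$

The square of this expression is linear in $(K_0,K_1,K_2)$. The costs for which a given pair $(m_1,m_2)$ is best therefore form a convex cone, inside which only $T$ changes.

Two items are simple because a joint order restarts the system. With three items, a policy can use the sets $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$ forever without a restart, and each order time then depends on the entire past and future. We show that the cones survive nevertheless.

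### 1.2 Outline

Section 2 defines the model and states the theorems. Section 3 gives a closing theorem for functions on words under three assumptions. Section 4 verifies these assumptions for joint replenishment. Section 5 proves locking, interprets it in the primal linear program, and presents two limiting examples.

## 2 Problem Description

Let $\mathcal I=\{1,\dots,n\}$ be the items. Item $i$ has demand rate $\lambda_i>0$ and holding cost $h_i>0$ per unit per time. Put $H_i=h_i\lambda_i/2$. A *replenishment* has a time, a nonempty label $I\subseteq\mathcal I$, and nonnegative quantities of the items in $I$. It is instantaneous and costs $C_I>0$. Quantities and inventories are unrestricted above.

A *policy* is an initial inventory and a sequence of replenishments, finitely many in each bounded time interval, that avoids shortages. Several replenishments may occur at the same time. The average cost of a policy is the upper limit, as $T\to\infty$, of its cost on $[0,T)$ divided by $T$. The infimum over policies is $J^*$, and a policy attaining it is *optimal*. A *cyclic schedule* is a policy that is periodic in time.

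When $C$ is monotone, this is the model of Adelman and Klabjan (2005) without capacities, and they show that $J^*$ is attained from every initial inventory. We do not need monotonicity, because a label may include items that receive nothing. The *classical problem* has

$$C_I=K_0+\sum_{i\in I}K_i,\qquad \theta=(K_0,K_1,\dots,K_n)\in\mathbb R^{n+1}_{>0}.$$

We call $C$ *strictly subadditive* if $C_{I\cup I'}<C_I+C_{I'}$ for all disjoint nonempty $I,I'$. Classical costs have this property. So do traveling salesman costs, when traveling between two customers by way of the depot is always a strict detour.

For nonempty $S\subseteq\mathcal I$, let $J^*(S)$ be the optimal cost of the problem with items $S$ and labels contained in $S$. Let $\Delta_S(N)$ be the infimum of the average cost over cyclic schedules for $S$ with at most $N$ replenishments per cycle, minus $J^*(S)$. Running two policies side by side shows that $J^*(S)\le J^*(S')+J^*(S\setminus S')$.

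**Definition 1.** A set $S$ is **indecomposable** if this inequality is strict for every nonempty proper subset $S'$. A **decomposition** is a partition of $\mathcal I$ into indecomposable blocks $S$ with $J^*=\sum_SJ^*(S)$.

Splitting a set whenever equality holds shows that every instance has a decomposition.

**Theorem 1.** *If $S$ is indecomposable, then $\Delta_S(N)=O(N^{-\gamma})$ for every $\gamma>0$. If $C$ is strictly subadditive, then $\mathcal I$ is indecomposable.*

For a policy in the classical problem, let $\nu(T)\in\mathbb Z^{n+1}$ list the number of replenishments in $[0,T)$, followed by the number containing each item. Let $R(T)$ be the cost of the policy on $[0,T)$ minus $J^*T$.

**Theorem 2.** *Consider the classical problem with fixed $\lambda$ and $h$. There are disjoint open convex cones $\Omega_m\subseteq\mathbb R_{>0}^{n+1}$, indexed by certain integer vectors $m=(m_0,\dots,m_n)$, and constants $e_m>0$, with the following properties. The costs lying in none of the cones form a set of Hausdorff dimension at most $n$, and hence of measure zero. For $\theta\in\Omega_m$, put $T_m(\theta)=\sqrt{\theta\cdot m/e_m}$. Then*

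1. $J^*=2\sqrt{e_m\,\theta\cdot m}$*;*
2. *every optimal policy satisfies $\nu(T)/T\to m/T_m(\theta)$;*
3. *there is a constant $c$, depending on the instance, such that every policy satisfies*
$$\operatorname{dist}(\nu(T),\mathbb Rm)\le c\,(1+\max\{R(T),0\})\quad\text{for all }T.$$

Thus a policy whose cumulative cost stays within a constant of $J^*T$ keeps its order counts within a constant of exact proportion to $m$.

**Theorem 3.** *Fix $\lambda$ and $h$, and let $d=2^n-1$. The following holds for all $C\in\mathbb R^d_{>0}$ outside a set of Hausdorff dimension at most $d-1$, and for every decomposition. There are numbers $T_S>0$, one for each block, and integers $m_I\ge0$, such that every optimal policy uses each label $I\subseteq S$ at long-run rate $m_I/T_S$. Labels meeting two or more blocks are used at rate zero.*

## 3 A General Problem on Words

### 3.1 Formulation

Fix a finite alphabet. A *factor* of a word is a run of consecutive letters, and juxtaposition denotes concatenation. Let $D$ be a real function on finite words, including the empty word. Let $\omega$ be an infinite word and $B$ a constant.

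**Assumption W1.** *$D(w)\ge-B$ for every word $w$.*

**Assumption W2.** *$D(x)\le B$ for every factor $x$ of $\omega$.*

The last assumption bounds the interaction between what precedes a long factor of $\omega$ and what follows it.

**Assumption W3.** *There are $k_0$ and numbers $\varepsilon_k$ such that, for every factor $x$ of $\omega$ of length $k\ge k_0$ and all words $u,u',v,v'$,*

$$|D(uxv)+D(u'xv')-D(uxv')-D(u'xv)|\le\varepsilon_k .$$

### 3.2 Short Periodic Words

Let $\mathcal L$ be the set of words that occur infinitely often in $\omega$, and let $\mathcal L_k$ consist of those of length $k$. The following lemma and its counting proof are due to Bressaud and Quas (2007).

**Lemma 1.** *For every $k$ there are $x_1,\dots,x_r\in\mathcal L_k$ with $x_1x_2,\dots,x_{r-1}x_r,x_rx_1\in\mathcal L$, where $r=r_k$ satisfies $(\log r_k)/k\to0$.*

*Proof.* The numbers $|\mathcal L_k|$ are submultiplicative, so $k^{-1}\log|\mathcal L_k|$ converges to its infimum $\chi$. Form a digraph on $\mathcal L_k$ with an arc $x\to y$ whenever $xy\in\mathcal L$. Every vertex has an outgoing arc. Let $r$ be the length of a shortest directed cycle, allowing loops, and suppose $q=r-1\ge1$.

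Each word of $\mathcal L_{qk}$ gives a walk on $q$ vertices, and these vertices are distinct. The walk is determined by its vertex set. Otherwise, some arc $x\to y$ of one walk has $y$ before $x$ in another walk on the same set, which produces a cycle of length at most $q$. Therefore

$$e^{\chi qk}\le|\mathcal L_{qk}|\le\binom{|\mathcal L_k|}{q}\le\left(\frac{e|\mathcal L_k|}{q}\right)^q .$$

It follows that $q\le e|\mathcal L_k|e^{-\chi k}=e^{o(k)}$. □

**Theorem 4.** *Under Assumptions W1–W3, let $k\ge k_0$ and let $w=x_1\cdots x_r$ be given by Lemma 1. Then*

$$\limsup_{M\to\infty}D(w^M)/M\le r\varepsilon_k .$$

*Proof.* Following the usual construction of a subaction (see Bochi, 2018), define

$$\Phi(u)=\inf_vD(uv).$$

Then $-B\le\Phi(u)\le D(u)$, and extending $u$ cannot decrease $\Phi(u)$. By W2, $\Phi$ converges along the prefixes of $\omega$.

Fix $x\in\mathcal L_k$ and words $u,u'$. By W3, the numbers $D(uxv)-D(u'xv)$ lie in a closed interval of length $\varepsilon_k$ as $v$ varies. Taking infima, $\Phi(uxy)-\Phi(u'xy)$ lies in the same interval for every $y$. Hence

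$$\Phi(uxy)-\Phi(ux)\le\Phi(u'xy)-\Phi(u'x)+\varepsilon_k .$$

If $xy\in\mathcal L$, we can let $u'xy$ run through arbitrarily long prefixes of $\omega$. The difference on the right then tends to zero. Thus $\Phi(uxy)-\Phi(ux)\le\varepsilon_k$ for every $u$. Applying this to successive blocks of $w^M$ gives

$$\Phi(w^M)\le B+Mr\varepsilon_k.$$

Finally, $w^M$ ends in $x_r$, so for every $v$,

$$D(w^Mv)-D(w^M)\ge D(x_rv)-D(x_r)-\varepsilon_k\ge-2B-\varepsilon_k .$$

Hence $D(w^M)\le\Phi(w^M)+2B+\varepsilon_k$, and the claim follows. □

## 4 Convergence Proof for Joint Replenishment

The alphabet now consists of the nonempty subsets of $\mathcal I$. We write $C_{\min},C_{\max},H_{\min},H_{\max}$ for the extreme values of the data, and set

$$B=1+2C_{\max},\qquad G=\frac{\max_SJ^*(S)}{2H_{\min}} .$$

A sequence of labels defines a network whose nodes are the positions in the sequence. For each item $i$ and each two successive positions $p<q$ whose labels contain $i$, there is an edge $e=(p,q)$ of weight $H_e=H_i$. For a real vector $t$ on the nodes, write $\nabla_et=t_q-t_p$.

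For a finite word $w=I_1\cdots I_N$, we add two end nodes with labels $I_0=I_{N+1}=\mathcal I$. Define

$$C(w)=\sum_{j=1}^NC_{I_j},\qquad \mathcal H_w(t)=\sum_eH_e(\nabla_et)^2,$$

$$D(w)=C(w)+\min_{t\in\mathbb R^{N+2}}\bigl\{\mathcal H_w(t)-J^*(t_{N+1}-t_0)\bigr\}.\tag{1}$$

The network is connected, so the minimum is attained. We do not require the times $t_j$ to increase. The next lemma shows that this relaxation is harmless.

A *stretch* of a policy is an interval $[a,b]$ together with a run of consecutive replenishments that lie in $[a,b]$ and include all those in $(a,b)$. Its cost is the ordering cost of the run plus the holding cost on $[a,b]$.

**Lemma 2.**

*(a) Let $(I_j)_{j\in\mathbb Z}$ have period $P$ and include every item. Let $t_{j+P}=t_j+T$, where $T>0$. There is a cyclic schedule that uses label $I_j$ at time $t_j$ for every $j$, and whose holding cost per cycle is at most $\sum H_e(\nabla_et)^2$. The sum is over edges $(p,q)$ with $1\le p\le P$.*

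*(b) Every word satisfies $D(w)\ge-C_{\max}$.*

*(c) A stretch of duration $T$ with labels $w$ costs at least $J^*T+D(w)$.*

*Proof.* (a) At each order time of item $i$, deliver just enough to last until its next order time. An order interval of length $g$ then costs $H_ig^2$. One period of the edges of item $i$ forms a walk through its order times that advances by $T$. The walk crosses every order interval of one cycle. An edge spanning intervals $g_1,\dots,g_s$ has squared length at least $\sum_j g_j^2$, which proves the bound.

(b) If $t_{N+1}\le t_0$, the expression in (1) is nonnegative. Otherwise, repeat $I_0I_1\cdots I_N$ with cycle time $t_{N+1}-t_0$ and apply (a). The resulting average cost is at least $J^*$.

(c) Use the actual replenishment times, with $t_0=a$ and $t_{N+1}=b$. An interval of length $g$ without a delivery of item $i$ incurs holding cost at least $H_ig^2$. The stretch therefore costs at least $C(w)+\mathcal H_w(t)$. □

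**Lemma 3.** *Let $t$ attain the minimum in (1), and put $T=t_{N+1}-t_0$. For every $\eta\in\mathbb R^{N+2}$,*

$$\sum_e2H_e\,\nabla_et\,\nabla_e\eta=J^*(\eta_{N+1}-\eta_0).\tag{2}$$

*Moreover, $\mathcal H_w(t)=J^*T/2$, and $|\nabla_et|\le G$ for every edge.*

*Proof.* Equation (2) is the first-order condition, and $\eta=t$ gives the value of $\mathcal H_w(t)$. Suppose $\nabla_et\ne0$. Choose $s$ strictly between the times at the ends of $e$, and let $\eta_j$ be the indicator of $t_j>s$. All terms on the left of (2) are nonnegative, and the term for $e$ is $2H_e|\nabla_et|$. The right side is at most $J^*$. □

Lemma 2(b) gives Assumption W1. We next obtain W2.

**Lemma 4.** *There is an infinite word $\omega$ all of whose factors satisfy $D(x)\le B$.*

*Proof.* Given $\ell>0$, take a policy with average cost below $J^*+1/\ell$. Some interval $[j\ell,(j+1)\ell)$ costs at most $J^*\ell+1$. Let $w$ list its labels chronologically. The holding cost on this interval is at least $H_{\min}\ell^2/(|w|+1)$, so $|w|\to\infty$ as $\ell\to\infty$.

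A factorization $w=uxv$ divides the interval into three stretches. Lemma 2(c) gives $D(u)+D(x)+D(v)\le1$, and Lemma 2(b) then gives $D(x)\le B$. There are thus arbitrarily long words whose factors all satisfy the bound. König's lemma supplies $\omega$. □

Lemmas 2–4 apply to every subproblem $S$, with the same $B$ and $G$. For a prefix $w$ of $\omega$, the duration of a minimizer in (1) satisfies

$$J^*T\ge C_{\min}|w|-B.\tag{3}$$

The associated cyclic schedule costs at most $J^*T+B+C_{\max}$ per cycle. In particular, $J^*$ is the infimum of the costs of cyclic schedules, as in Adelman and Klabjan (2005).

For the next two lemmas, suppose that $n\ge2$ and that $\mathcal I$ is indecomposable. Call a word *split* if $\mathcal I$ has a partition into two nonempty sets such that every letter lies in one of them.

**Lemma 5.** *There is an integer $L$ such that no factor of $\omega$ of length at least $L$ is split.*

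*Proof.* Choose $\sigma>0$ such that $J^*(S)+J^*(S')\ge J^*+\sigma$ for every partition $\{S,S'\}$. Suppose a factor $x$ is split by $S,S'$. Let $t$ be its minimizer, with duration $T$. Lemma 3 shows that $T\ge0$.

The network of $x$ is the union of a network for $S$ and one for $S'$, sharing their end nodes. Applying Lemma 2(b) to both subproblems gives

$$C(x)+\mathcal H_x(t)\ge(J^*+\sigma)T-2C_{\max}.$$

Since $D(x)\le B$, we obtain $T\le(B+2C_{\max})/\sigma$. Also $C_{\min}|x|\le B+J^*T$, so $|x|$ is bounded. □

A word that is not split contains every item. Its positions also induce a connected subgraph in the network of any word containing it as a factor. Indeed, its positions containing a common item are joined within that subgraph, so the items of a proper component would split the word.

We now verify W3. The energy estimate in the proof is a discrete form of the hole-filling argument of Widman (1971).

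**Lemma 6.** *Assumption W3 holds with $\varepsilon_k=c\beta^k$, for some $c>0$ and $0<\beta<1$.*

*Proof.* Let $x$ be a factor of $\omega$ of length $k\ge2L+2$. Let $t$ and $t'$ be minimizers for $uxv$ and $u'xv'$. Number both networks so that $x$ occupies positions $1,\dots,k$, and put $\delta=t-t'$ on these positions. Let $o=\lfloor k/2\rfloor$. Adding a constant to $t'$, we may assume $\delta_o=0$.

*First stage: the two timings nearly agree around $o$.* Put $W_j=[o-jL,o+jL]$. Whenever $W_j\subseteq[1,k]$, let $F_j$ be the sum of $H_e(\nabla_e\delta)^2$ over edges with both ends in $W_j$.

Fix $j\ge1$ with $W_{j+1}\subseteq[1,k]$, and write $W_j=[a,b]$. In both networks, let $\eta$ equal $\delta$ on $[a,b]$, equal $\delta_a$ to the left of $a$, and equal $\delta_b$ to the right of $b$.

Say that an edge $(p,q)$ straddles $a$ if $p<a<q$. Every $L$ consecutive letters of $x$ contain every item, so such an edge has $a-L<p$ and $q<a+L$. The same holds at $b$. Every edge with $\nabla_e\eta\ne0$ either lies in $[a,b]$ or straddles $a$ or $b$, and hence belongs to both networks. Subtracting the two instances of (2) gives

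$$F_j=-\sum_{e\text{ straddles }a\text{ or }b}H_e\,\nabla_e\delta\,\nabla_e\eta .\tag{4}$$

There are at most $2n$ terms.

Write $F=F_{j+1}-F_{j-1}$. The straddling edges are counted in $F$, as are the edges inside $[a,a+L-1]$ and $[b-L+1,b]$. A straddling edge thus has $|\nabla_e\delta|\le\sqrt{F/H_{\min}}$. If it straddles $a$, then $\nabla_e\eta=\delta_q-\delta_a$. The nodes $a$ and $q$ are joined by a path of fewer than $L$ edges inside $[a,a+L-1]$, so Cauchy–Schwarz gives $|\nabla_e\eta|\le\sqrt{LF/H_{\min}}$. The argument at $b$ is symmetric.

With $\kappa=2n\sqrt L\,H_{\max}/H_{\min}$, equation (4) now yields $F_{j-1}\le F_j\le\kappa(F_{j+1}-F_{j-1})$. Consequently

$$F_{j-1}\le\frac{\kappa}{1+\kappa}F_{j+1}.$$

By Lemma 3, every $F_j$ is at most $4nkH_{\max}G^2$. Starting from $F_1$, the displayed inequality can be iterated $k/(4L)-O(1)$ times. Hence $F_1\le c'\beta^k$, where $c'$ and $\beta<1$ do not depend on any of the words. Since $W_1$ induces a connected subgraph and $\delta_o=0$,

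$$\delta_p^2\le2LF_1/H_{\min}\qquad\text{for all }p\in W_1.\tag{5}$$

*Second stage: exchange the futures.* For $uxv'$, use $t$ at positions up to $o$ and $t'$ afterwards. For $u'xv$, do the reverse. This preserves the sum of the two ordering costs and the sum of the two durations.

The sum of the holding terms changes only on the $n$ edges $(p,q)$ with $p\le o<q$, all of which lie in $W_1$. On such an edge the change is

$$H_e\bigl[(t'_q-t_p)^2+(t_q-t'_p)^2-(t_q-t_p)^2-(t'_q-t'_p)^2\bigr]=2H_e\delta_p\delta_q .$$

By (5),

$$D(uxv')+D(u'xv)\le D(uxv)+D(u'xv')+c\beta^k.$$

Interchanging $v$ and $v'$ gives the opposite inequality. □

It remains to show that savings from joint orders prevent a decomposition. Merging two orders once every $\ell$ time units saves an amount of order $1/\ell$ per unit time, while the necessary adjustment of order times costs only order $1/\ell^2$.

**Proposition 1.** *If $C$ is strictly subadditive, then $\mathcal I$ is indecomposable.*

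*Proof.* Fix a partition $\{S,S'\}$. Let $\sigma>0$ be the least saving from merging a label in $S$ with a label in $S'$. Fix $\ell>G$ and $\epsilon>0$.

Lemmas 2–4, applied to $S'$, give a cyclic schedule for $S'$ with average cost at most $J^*(S')+\epsilon$. Every closed time interval of length $G$ contains one of its replenishments, because the times along the path of any item move in steps of size at most $G$.

Next take a long prefix $w$ of the word supplied by Lemma 4 for $S$. Let $t$ be its minimizer, with $t_0=0$ and duration $T$. By (3), $T$ can be made arbitrarily large. For each integer $1\le j\le T/(2\ell)-1$, the same bound on steps lets us choose one of its order times $\tau_j\in[2j\ell,2j\ell+G]$.

Choose $\psi(\tau_j)\in[0,G]$ so that the schedule for $S'$ has a replenishment at $\tau_j+\psi(\tau_j)$. Put $\psi=0$ outside $(0,T)$ and interpolate linearly. Then $\psi$ has Lipschitz constant at most $G/\ell$. Set $\eta_p=\psi(t_p)$. Since $\eta$ vanishes at both end nodes, Lemma 3 gives

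$$\mathcal H_w(t+\eta)-\mathcal H_w(t)=\mathcal H_w(\eta)\le\frac{G^2}{\ell^2}\cdot\frac{J^*(S)T}{2}.$$

Use Lemma 2(a) to turn $(w,t+\eta)$ into a cyclic schedule for $S$. Run it alongside the schedule for $S'$, and merge a pair of replenishments at each of the distinct times $\tau_j+\psi(\tau_j)\in(0,T)$. By Lemma 2, the combined cost on $[0,T)$ is at least $J^*T-C_{\max}$. Divide by $T$, let $T\to\infty$, and then let $\epsilon\to0$. We obtain

$$J^*\le J^*(S)+J^*(S')+\frac{J^*(S)G^2}{2\ell^2}-\frac{\sigma}{2\ell}.$$

For large $\ell$, the last two terms have a negative sum. □

*Proof of Theorem 1.* The second assertion is Proposition 1. For the first, we may take $S=\mathcal I$. A single item has an optimal EOQ cycle, so assume $n\ge2$.

Lemmas 2, 4 and 6 verify W1–W3. For large $k$, let $w=x_1\cdots x_r$ be the word in Theorem 4, and let $P=rk$ be its length. We obtain periodic order times by averaging. Let $t$ be a minimizer for $w^M$, with duration $T_M$, and define

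$$s_j^M=\frac1{M-1}\sum_{a=0}^{M-2}(t_{j+aP}-t_{1+aP}),\qquad1\le j\le2P.$$

The word $ww$ is not split, so Lemma 3 gives $|s^M_j|\le2PG$. For $1\le j\le P$,

$$s^M_{j+P}-s^M_j=\frac{t_{j+(M-1)P}-t_j}{M-1}=\frac{T_M+O(PG)}{M-1},$$

because nodes $j$ and $j+(M-1)P$ are within $P$ edges of the respective end nodes. By convexity, summing over the edges of the periodic network that start in $[1,P]$ gives

$$\sum_eH_e(\nabla_es^M)^2\le\frac{\mathcal H_{w^M}(t)}{M-1}.$$

Pass to a convergent subsequence as $M\to\infty$. The limit $s$ satisfies $s_{j+P}=s_j+T$ for some $T$, and Theorem 4 gives

$$C(w)+\sum_eH_e(\nabla_es)^2\le J^*T+r\varepsilon_k .$$

Since $C(w)\ge rkC_{\min}$, this implies $T\ge r$ for large $k$. Lemma 2(a) therefore gives a cyclic schedule with $kr_k$ replenishments and average cost at most $J^*+\varepsilon_k$.

Given $\gamma$, take $k=\lceil\gamma\log N/\log(1/\beta)\rceil$. Then $\varepsilon_k\le cN^{-\gamma}$, while $kr_k=e^{o(k)}\le N$ for large $N$. □

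## 5 Frequency Locking and Infinite Linear Programming

We now let the ordering costs vary, keeping $\lambda$ and $h$ fixed.

### 5.1 Locking in Linear Families of Costs

Consider any family

$$C_I=\theta\cdot b_I,\qquad\theta\in\mathbb R^d_{>0},$$

where the $b_I$ are fixed nonzero vectors of nonnegative integers. For the classical problem, $b_I$ is a $1$ followed by the indicator vector of $I$. For general costs, the $b_I$ are the coordinate vectors of $\mathbb R^{2^n-1}$.

The *count* of a collection of replenishments is the sum of their vectors $b_I$. Write $J(\theta)$ for the optimal cost. It is concave, being the infimum of the costs of cyclic schedules, each of which is affine in $\theta$.

**Proposition 2.** *There are disjoint open convex cones $\Omega_m$, indexed by certain primitive vectors $m\in\mathbb Z^d_{\ge0}$, and constants $e_m>0$, such that $J(\theta)=2\sqrt{e_m\,\theta\cdot m}$ on $\Omega_m$. The values of $\theta$ that lie in no cone and make $\mathcal I$ indecomposable form a set of Hausdorff dimension at most $d-1$.*

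*Proof.* Suppose a cyclic schedule has count $m$, duration $T$ and holding cost $\mathcal H$ per cycle. Scaling its times and quantities by the best common factor, as in Theorem 5 of Adelman and Klabjan (2005), gives average cost $2\sqrt{(\theta\cdot m)\mathcal H/T^2}$.

For each count $m$ that occurs, let $g(m)$ be the infimum of $\mathcal H/T^2$ over cyclic schedules with that count. Put $y_m=g(m)m$. These vectors do not depend on $\theta$, and

$$Q(\theta):=\frac{J(\theta)^2}{4}=\inf_m\theta\cdot y_m .$$

In particular, $Q$ is concave. A cycle with count $m$ has at most $|m|_1$ replenishments, so $g(m)\ge H_{\min}/|m|_1$ and $|y_m|_1\ge H_{\min}$.

Suppose $m,m'$ are nonparallel counts with $|m|_1,|m'|_1\le N$. Since they are integer vectors, the sine of their angle is at least $N^{-2}$. Hence

$$|y_m-y_{m'}|_2\ge\frac{H_{\min}}{\sqrt d\,N^2}.\tag{6}$$

Let $\mathcal P_N$ be the collection of hyperplanes $(y_m-y_{m'})^\perp$ arising from such pairs. It has at most $(N+1)^{2d}$ members.

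Now fix $\theta$ for which $\mathcal I$ is indecomposable. For large $N$, let $m^N$ minimize $\theta\cdot y_m$ subject to $|m|_1\le N$. A cycle with $N$ replenishments has a count of norm $O(N)$, so Theorem 1 implies

$$0\le\theta\cdot y_{m^N}-Q(\theta)=O(N^{-\gamma})\qquad\text{for every }\gamma.\tag{7}$$

Let $Z$ be the set of these $\theta$ for which $m^{N-1}$ and $m^N$ are nonparallel infinitely often. By (6) and (7), for every $\gamma$, each point of $Z$ is within $N^{-\gamma}$ of a member of $\mathcal P_N$ for infinitely many $N$.

Inside a fixed bounded set, the $N^{-\gamma}$-neighborhood of a hyperplane can be covered by $O(N^{\gamma(d-1)})$ balls of radius $N^{-\gamma}$. For any $s>d-1$, the series

$$\sum_NN^{2d}\,N^{\gamma(d-1)}\,N^{-\gamma s}$$

converges when $\gamma$ is large. Its tails bound, up to a constant, the $s$-dimensional Hausdorff content of the part of $Z$ in the bounded set. Thus $Z$ has dimension at most $d-1$.

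For each primitive $m$ having a multiple that is a count, define

$$e_m=\inf_j j\,g(jm),\qquad\Gamma_m=\{\theta\in\mathbb R^d_{>0}:Q(\theta)=e_m\,\theta\cdot m\},$$

where $j$ ranges over the integers for which $jm$ is a count. We have $e_m\ge H_{\min}/|m|_1>0$. The function $Q$ is concave and homogeneous, and it is bounded above by $e_m\,\theta\cdot m$. Therefore $\Gamma_m$ is a convex cone.

If $\mathcal I$ is indecomposable at $\theta\notin Z$, then the vectors $m^N$ are eventually multiples of one primitive $m$. By (7), $\theta\in\Gamma_m$.

Take the $\Omega_m$ to be the nonempty interiors of the $\Gamma_m$. They are disjoint, because $\nabla Q=e_mm$ on $\Omega_m$. There are countably many sets $\Gamma_m$, and the boundary of a convex set has dimension at most $d-1$. Adding these boundaries to $Z$ completes the proof. □

To pass from the optimal value to individual policies, let $\nu(T)$ be the count of a policy on $[0,T)$. Let $R(T)$ be its cost on that interval at $\theta$, minus $J(\theta)T$.

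**Lemma 7.** *If $\theta-\xi\in\mathbb R^d_{>0}$, then*

$$\xi\cdot\nu(T)\le R(T)+\bigl(J(\theta)-J(\theta-\xi)\bigr)T+\max_I(\theta-\xi)\cdot b_I.\tag{8}$$

*If $J$ is differentiable at $\theta$, then every optimal policy satisfies $\nu(T)/T\to\nabla J(\theta)$.*

*Proof.* At the costs $\theta-\xi$, the same policy costs $J(\theta)T+R(T)-\xi\cdot\nu(T)$ on $[0,T)$. Lemma 2(b) and (c) give (8).

For an optimal policy, $\limsup R(T)/T\le0$. Replace $\xi$ by $s\xi$ in (8), divide by $sT$, let $T\to\infty$, and then let $s\downarrow0$. This gives $\limsup\xi\cdot\nu(T)/T\le\xi\cdot\nabla J(\theta)$ for every $\xi\in\mathbb R^d$. Applying it to both $\xi$ and $-\xi$ proves convergence. □

*Proof of Theorem 2.* Classical costs are strictly subadditive. Propositions 1 and 2 therefore give the cones, the dimension bound and statement 1. On $\Omega_m$ we have $\nabla J(\theta)=m/T_m(\theta)$, so Lemma 7 gives statement 2.

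For statement 3, choose $r>0$ such that the closed ball of radius $r$ about $\theta$ lies in $\Omega_m$. If $\xi\perp m$ and $|\xi|_2\le r$, then $J(\theta-\xi)=J(\theta)$. Maximizing the left side of (8) over these $\xi$ gives

$$r\operatorname{dist}(\nu(T),\mathbb Rm)\le R(T)+O(1),$$

with a constant independent of the policy and of $T$. □

*Proof of Theorem 3.* Apply Proposition 2 to each nonempty $S\subseteq\mathcal I$, always using the full parameter space $\mathbb R^d_{>0}$. Discard the finitely many exceptional sets. Also discard the points where the concave function $J$ is not differentiable. These form a set of Hausdorff dimension at most $d-1$ (Anderson and Klee, 1952).

Take a remaining $\theta$ and a decomposition. Near $\theta$, each block $S$ has optimal cost $2\sqrt{e^S\,\theta'\cdot m^S}$ at $\theta'$, where $e^S>0$ and the integer vector $m^S$ is supported on labels contained in $S$. The sum of these functions is at least $J(\theta')$, with equality at $\theta$. Their gradients therefore agree there:

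$$\nabla J(\theta)=\sum_S\frac{m^S}{T_S},\qquad T_S=\sqrt{\frac{\theta\cdot m^S}{e^S}}.$$

Lemma 7 gives the stated rates. □

### 5.2 Primal Solutions in a Cone

Consider again the classical problem. For an inventory vector $x\ge0$ with a zero coordinate and a nonzero order vector $a\ge0$, put

$$\tau(x,a)=\min_i\frac{x_i+a_i}{\lambda_i},\qquad s(x,a)=x+a-\lambda\tau(x,a).$$

A *primal solution* is a finite measure $\mu$ of bounded support on these pairs such that $\int\tau\,d\mu=1$ and the maps $x$ and $s(x,a)$ have the same distribution under $\mu$. Its cost is $\theta\cdot z(\mu)+\mathcal H(\mu)$, where

$$z(\mu)=\int b_{\operatorname{supp}(a)}\,d\mu,\qquad\mathcal H(\mu)=\int\sum_i\frac{h_i}{2\lambda_i}(2a_ix_i+a_i^2)\,d\mu .$$

Adelman and Klabjan (2005, Proposition 1 and Theorems 2 and 3) show that the minimum cost of a primal solution is attained and equals $J(\theta)$.

For $\alpha>0$, let $\mu_\alpha$ be $1/\alpha$ times the image of $\mu$ under $(x,a)\mapsto(\alpha x,\alpha a)$.

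**Proposition 3.** *Let $\theta,\theta'\in\Omega_m$, and put $\alpha=T_m(\theta')/T_m(\theta)$. The map $\mu\mapsto\mu_\alpha$ is a bijection from the optimal primal solutions at $\theta$ to those at $\theta'$.*

*Proof.* By homogeneity, $\mu_\alpha$ is a primal solution, with $z(\mu_\alpha)=z(\mu)/\alpha$ and $\mathcal H(\mu_\alpha)=\alpha\mathcal H(\mu)$.

Suppose $\mu$ is optimal at $\theta$. Its cost is an affine function of the ordering costs that lies above $J$ and touches it at $\theta$. Hence $z(\mu)=m/T_m(\theta)$, and so $\mathcal H(\mu)=e_mT_m(\theta)$. At $\theta'$, the cost of $\mu_\alpha$ is

$$\frac{\theta'\cdot m}{T_m(\theta')}+e_mT_m(\theta')=J(\theta').$$

The inverse map is obtained by interchanging $\theta$ and $\theta'$. □

Thus, for almost every classical instance, a small change in the ordering costs calls only for a change of time scale, as it does in the one-item EOQ problem.

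### 5.3 Two Limiting Examples

The first example shows that Theorem 1 needs indecomposability. The instance is the one with ratio $\sqrt2$ from Adelman and Klabjan (2005).

**Proposition 4.** *Let $\lambda=(1,1)$, $h=(1,2)$, $C_{\{1\}}=C_{\{2\}}=1$ and $C_{\{1,2\}}=2$. Then $\Delta_{\mathcal I}(N)\ge cN^{-4}$ for some $c>0$.*

*Proof.* The costs are additive, so $J^*=\sqrt2+2$. Consider a cycle with $k_i\le N$ orders of item $i$ and average cost $V$. Equal spacing minimizes each item's holding cost, so

$$\frac{V^2}4\ge(k_1+k_2)\left(\frac1{2k_1}+\frac1{k_2}\right)=\frac{(J^*)^2}4+\frac{(k_2-\sqrt2k_1)^2}{2k_1k_2}.$$

Since $|k_2^2-2k_1^2|\ge1$, we have $|k_2-\sqrt2k_1|\ge1/(3N)$. The last term is therefore at least $1/(18N^4)$. □

The second example shows that Theorem 2 does not extend to the whole model of Adelman and Klabjan (2005), which permits capacity limits and zero holding costs.

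**Proposition 5.** *Fix an irrational $\zeta\in(1/3,1/2)$. Let $\lambda=(1,2)$ and $h=(0,0)$, with storage limits $(\zeta,2)$ and at most one unit in total per replenishment. For all positive classical costs with $K_2<K_0$, every optimal policy orders item 1 at rate $1/\zeta$ and item 2 at rate $3$.*

*Proof.* Put $v_2=K_0+K_2$ and $v_1=v_2+K_1/\zeta$. A feasible replenishment has $a_1\le\zeta$ and $a_1+a_2\le1$, and

$$v\cdot a=(K_0+K_2)(a_1+a_2)+K_1a_1/\zeta.$$

This is at most the ordering cost for the labels $\{2\}$ and $\{1,2\}$. It is also at most the ordering cost for $\{1\}$, because $(K_0+K_2)\zeta<K_0$. Hence every policy costs at least

$$(3K_0+K_1/\zeta+3K_2)\,T-O(1)\tag{9}$$

on $[0,T)$.

To attain this rate, start empty and deliver $(\zeta,1-\zeta)$ at times $0,\zeta,2\zeta,\dots$. Deliver one unit of item 2 whenever it runs out between these times. Since $1-\zeta<2\zeta$, induction shows that its inventory is at most $1$ just before every joint order. The storage limits are therefore respected. Every replenishment carries one unit and includes item 2, so the replenishment rate is $3$.

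The optimal cost is thus $3K_0+K_1/\zeta+3K_2$ throughout the stated open set of costs. The proof of Lemma 7, with (9) in place of Lemma 2, gives the frequencies. □

In the uncapacitated classical problem, the scaling in Proposition 3 shows that either every instance in a cone has an optimal cyclic schedule or none does. Whether the first alternative holds for almost every choice of all the data is a question that we leave open.
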